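# Spectral Detection in the Censored Block Model with Adversarial Noise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the censored block model, binary labels are inferred from noisy signs on the edges of an Erdős–Rényi graph of constant average degree $\alpha$. If all edges have the same error rate $\epsilon<1/2$, the leading eigenvector of the non-backtracking operator detects the labels when $\alpha(1-2\epsilon)^2>1$. We ask what happens when an adversary who sees the graph and the labels gives each edge its own unknown rate in $[0,\epsilon]$, the errors remaining independent. We prove that the same eigenvector succeeds down to the same threshold, with an overlap bounded below uniformly over all choices of rates. The only change to the algorithm is a vanishing random perturbation before rounding. The result survives $n^{1-\delta}$ further arbitrary sign changes, for any fixed $\delta>0$. It fails, for every algorithm, if the adversary may correct any number of errors after seeing them.

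### A. Introduction

Let $G=(V,E)\in\mathcal G(n,\alpha/n)$ with $\alpha>1$ fixed, and give its vertices independent uniform labels $\sigma_i=\pm1$. On each edge $e=(ij)$ we observe a sign, drawn independently with
$$\mathbf P(J_e=-\sigma_i\sigma_j)=\epsilon_e,\qquad \mathbf P(J_e=\sigma_i\sigma_j)=1-\epsilon_e. \tag{1}$$
An assignment $\hat\sigma$ achieves *partial recovery* if its *overlap* $\frac1n|\sum_i\hat\sigma_i\sigma_i|$ stays bounded away from zero. The censored block model [2] is the case $\epsilon_e=\epsilon$. There, partial recovery requires
$$\alpha>\alpha_{\rm detect}=\frac1{(1-2\epsilon)^2} \tag{2}$$
by [3], [20]. Saade, Krzakala, Lelarge and Zdeborová [1] showed that a spectral algorithm succeeds under this condition.

One advantage of their algorithm is that it is never told $\epsilon$. Does it need a common value of $\epsilon$ to exist at all? We let an adversary inspect $G$ and $\sigma$ and then choose the rates $\epsilon_e\in[0,\epsilon]$, which are not revealed. In learning theory this is called Massart noise [4].

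Every measurement is now at least as reliable as before, but this can hurt a linear method. Consider the majority vote at depth $t$ of a tree with branching number $\alpha$, which is the local counterpart of the spectral algorithm. Make the subtree below one vertex at depth $k$ noiseless. It contributes about $\pm\alpha^{t-k}$ to the vote, while the rest contributes order $(\alpha(1-2\epsilon))^t$. For large $t$, the correlation of the vote with the root drops to $(1-2\epsilon)^k$, which is arbitrarily small.

We show that no such attack works against the leading eigenvector on the random graph.

### B. Motivation and related work

In synchronization and correlation clustering, the reliability of a comparison may depend on the items compared and on their position in the network. Model (1) allows any such dependence.

The non-backtracking spectrum of sparse random graphs was analyzed by Bordenave, Lelarge and Massoulié [5]. Stephan and Massoulié [6] treated independent weighted edges whose expected adjacency matrix has rank $n^{o(1)}$, which includes the homogeneous censored model. Rates that depend on $G$ fall outside their framework. Before conditioning on $G$ the weighted edges are dependent, and afterwards their mean matrix has rank of order $n$. Mohanty, O'Donnell and Paredes [7] studied random signs on a fixed graph, in the regular and unbiased case. For the Bethe Hessian in the stochastic block model, see [8], [9].

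Moitra, Perry and Wein [10] showed that helpful changes made *after* the randomness is drawn can raise the threshold of the stochastic block model. Specially designed algorithms reach that threshold under a sufficiently small fraction of corruptions [11]–[13], and a spectral method tolerates a number of corruptions equal to a small power of $n$ [14]. Our adversary has no such budget: relative to the homogeneous model it may alter up to about $\epsilon|E|$ signs, however close $\alpha$ is to the threshold. Bhaskara et al. [15] studied spectral bisection with non-homogeneous edge probabilities and noted the analogy with Massart noise. Their results concern exact recovery at growing degree.

### C. Outline and main results

Section I recalls the algorithm. Section II states the main theorem. In it, the eigenvalue $\alpha(1-2\epsilon)$ of [1] is replaced by the Perron value of the expected operator given $G$. That section also proves the three ingredients:

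- delocalization of outlier eigenvectors, valid for all signs at once;
- stability of the Perron vector, valid for all rates at once;
- a bound on the noise, obtained by decoupling.

Section III completes the proof. Section IV shows that the adversary cannot be allowed to see the errors before correcting them.

## I. Spectral algorithm

### A. The non-backtracking operator

Let $\vec E$ be the set of oriented edges. For $e=i\to j$, write $e_1=i$, $e_2=j$ and $\bar e=j\to i$. For $x\in\mathbb C^{\vec E}$, put $\check x_e=x_{\bar e}$. Given weights $u_e=u_{\bar e}$, define
$$B_{ef}=\mathbf 1(e_2=f_1)\mathbf 1(f\ne\bar e),\qquad B_u=B\,\mathrm{diag}(u),\qquad (S_ux)_i=\sum_{j\in\partial i}u_{ij}x_{i\to j}.$$
The operator of [1] is $B_J$.

**Algorithm 1**

1. Compute an eigenvalue $\lambda_1$ of $B_J$ of largest modulus. Raise an error unless it is real and exceeds $\sqrt\alpha$.
2. Take a real eigenvector $x$ for $\lambda_1$ and set $v=S_Jx$.
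3. Output $\hat\sigma_i=\mathrm{sign}(v_i+\tau g_i)$, where $\tau=\|v\|/(\sqrt n\log n)$ and the $g_i$ are independent and uniform on $[-1,1]$.

This is the first algorithm of [1], apart from the term $\tau g_i$. That term only affects entries of $v$ far below their root mean square.

### B. The Bethe Hessian

Let $D$ be the diagonal matrix of the degrees $d_i$, let $J$ also denote the signed adjacency matrix, and put $H(t)=(t^2-1)I-tJ+D$. We have
$$(B_Jx)_{j\to i}=(S_Jx)_i-J_{ij}x_{i\to j}. \tag{3}$$
For $t>1$, it follows that $S_J$ is a bijection from $\ker(B_J-t)$ to $\ker H(t)$, with inverse $x_{i\to j}=(tv_j-J_{ij}v_i)/(t^2-1)$. This is the Ihara–Bass correspondence used in [1]. In particular, $v$ can be computed from the $2n\times2n$ matrix given there.

## II. Spectral properties of the non-backtracking operator

Set $\theta_e=1-2\epsilon_e$ and $\theta_0=1-2\epsilon$, so that $\theta_e\in[\theta_0,1]$. Let
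$$\lambda=\rho(B_\theta)$$
be the spectral radius of the nonnegative matrix $B_\theta$.

**Theorem 1.** *Fix $\alpha>1$, $\epsilon<1/2$ and $\delta\in(0,1/2)$. There are a constant $c>0$ and a set of graphs of probability $1-o(1)$ with the following property. Take any $G$ in this set, any $\sigma$ and any rates $\epsilon_e\in[0,\epsilon]$, and draw signs from (1). With probability $1-o(1)$, uniformly in these choices, every $J$ obtained by changing at most $n^{1-\delta}$ of the signs satisfies:*

*(i) If $\lambda<\sqrt\alpha+\delta$, then $|\lambda_1|\le\sqrt\alpha+2\delta$.*

*(ii) If $\lambda\ge\sqrt\alpha+\delta$, then $\lambda_1$ is real, simple and the only eigenvalue of its modulus. Moreover,*
$$|\lambda_1-\lambda|\le n^{-c},\qquad |\langle v,\sigma\rangle|\ge c\sqrt n\,\|v\|,$$
*and with probability $1-o(1)$ over $g$ the output of Algorithm 1 has overlap at least $c$.*

**Corollary 1.** *If $\alpha>\alpha_{\rm detect}$, Algorithm 1 achieves partial recovery against every choice of rates in $[0,\epsilon]$. Otherwise no algorithm does.*

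Indeed, $\lambda\ge\theta_0\rho(B)=\theta_0\alpha+o(1)$, so under (2) part (ii) applies for small $\delta$. For the converse, the adversary takes $\epsilon_e=\epsilon$.

**Conventions.** The positive constants $c,C$ depend only on $\alpha,\epsilon,\delta$, except in the quoted result (5). We write $X\lesssim Y$ for $X\le n^{o(1)}Y$. A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$, and $x\approx y$ means that $\|x-y\|$ is negligible. All bounds are uniform in the adversary's choices. If $X\le n^{C\kappa}Y$ holds with high probability (w.h.p.) for every small fixed $\kappa>0$, a diagonal argument gives $X\lesssim Y$.

As in [1], replacing $J_{ij}$ by $\sigma_iJ_{ij}\sigma_j$ conjugates $B_J$ and multiplies $v_i$ by $\sigma_i$. We therefore assume $\sigma\equiv1$ in the proof.

### A. The graph

Let $b_t(i)$ be the number of vertices within distance $t$ of $i$. Domination by a branching process gives the standard bound
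$$\mathbf P\Big(\sup_t\alpha^{-t}b_t(i)>r\Big)\le C\exp(-cr), \tag{4}$$
see [5, Secs. 8–9]. Hence w.h.p. $b_t(i)\le C\alpha^t\log n$ for all $i,t$. In particular $\|B\|\le C\log n$. Also $\sum_id_i^2\le Cn$ w.h.p.

We use one substantial result about the unsigned graph [5, Theorem 3 and Sec. 5]. W.h.p. $\rho(B)=\alpha+o(1)$. Moreover, for fixed $\kappa\in(0,1/6)$ and $s=\lfloor\kappa\log_\alpha n\rfloor$, w.h.p. there are nonnegative unit vectors $\zeta,\zeta'$ and a number $\vartheta\in[c\alpha^s,C\alpha^s]$ with
$$\|B^s-\vartheta\zeta\zeta'^{\,T}\|\le(\log n)^C\alpha^{s/2}. \tag{5}$$

Let $W\ge0$ be a unit Perron vector of $B$, so that $\check W$ is a left Perron vector. Applying (5) to these two vectors gives $\|W-\zeta\|+\|\check W-\zeta'\|\lesssim\alpha^{-s/2}$. Thus, with the same $W$ for every $\kappa$,
$$B^s=\vartheta W\check W^T+R,\qquad\|R\|\lesssim\alpha^{s/2}. \tag{6}$$

We next show that on small sets $B^\ell$ grows only like $\alpha^{\ell/2}$. Let $\Gamma_\ell$ be the set of $e\in\vec E$ such that some vertex $o$ within distance $\ell+1$ of $e_1$ has $b_t(o)>\ell^2\alpha^t$ for some $t\le\ell+1$. Let $1_U$ denote the coordinate projection onto $U\subset\vec E$.

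**Lemma 1.** *There are constants $K,\ell_0$ such that w.h.p., for all $\ell\ge\ell_0$, we have $|\Gamma_\ell|\le n\exp(-K(\ell+1))$, and every $U\subset\vec E\setminus\Gamma_\ell$ with $|U|\le n\exp(-K\ell)$ satisfies*
$$\|1_UB^\ell\|\le C\ell^4\alpha^{\ell/2}.$$

*Proof.* We first show that for a large constant $K'$, w.h.p. and for all integers $q\ge1$, every set of $k\le n\exp(-K'q)$ vertices spans at most $(1+1/q)k$ edges. Put $t=\lfloor(1+1/q)k\rfloor+1$, so that $t-k\ge\max(1,k/q)$. The expected number of violating sets is at most
$$\Big(\frac{\mathrm en}k\Big)^k\Big(\frac{\mathrm e\alpha k}{2n}\Big)^t=\Big(\frac{\mathrm e^2\alpha}2\Big)^k\Big(\frac{\mathrm e\alpha k}{2n}\Big)^{t-k}\le2^{-k}\Big(\frac{\mathrm e\alpha k}{2n}\Big)^{1/2}.$$
The sum over $k$ and $q\le\log n$ tends to zero.

Now let $q=\ell+1$. The walks $e^0,\dots,e^\ell$ counted by $1_UB^\ell$ stay in a set of at most $|U|\ell^2\alpha^{\ell+1}$ vertices. For $K$ large, this number is at most $n\exp(-K'q)$.

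Consider the bicircular matroid of the graph induced on this set. Its independent sets are the edge sets that can be oriented with out-degrees at most one. The rank of an edge set $X$ is the sum, over its components, of the smaller of the number of edges and the number of vertices. Hence $q|X|\le(q+1)\,\mathrm{rank}\,X$.

Edmonds' theorem [16] says that a matroid splits into $k$ independent sets if $|X|\le k\,\mathrm{rank}\,X$ for all $X$. Apply it after replacing each element by $q$ parallel copies. We obtain $q+1$ independent edge sets, with each edge missing from exactly one. A walk with $q$ edges therefore lies entirely in one of them.

Fix one of these sets and orient it. A non-backtracking walk cannot take a step against the orientation and then a step along it, since the middle vertex would have out-degree two. So the walk follows the orientation for some number $t\in[0,q]$ of steps, up to a vertex $o$, and then goes against it.

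Fix $t$ as well. The vertex $o$ is determined by $e^0$, and also by $e^\ell$. The whole walk is determined by its first and last vertices. The matrix counting these walks thus has row sums at most $\ell^2\alpha^{q-t}$ and column sums at most $\ell^2\alpha^t$, so its norm is at most $\ell^2\alpha^{q/2}$. Summing over the $(q+1)^2$ choices of the set and of $t$ gives the norm bound.

Finally, (4) and Cauchy–Schwarz give $\mathbf E|\Gamma_\ell|\le Cn\alpha^{2\ell}\exp(-c\ell^2)$. For $\ell\ge\ell_0$ this is at most $2^{-\ell}n\exp(-K(\ell+1))$. For fixed $\ell$, the local statistic $|\Gamma_\ell|/n$ concentrates around its mean. Markov's inequality handles all $\ell>\ell_1$ with failure probability at most $2^{-\ell_1}$, and $\ell_1$ is arbitrary. ∎

**Lemma 2.** *There is a constant $c_1>0$ such that, on the event of Lemma 1, every $f\ge0$ with $Bf\ge(\sqrt\alpha+\delta/2)f$ satisfies, for all $U\subset\vec E$ and $t\ge0$,*
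$$\|1_Uf\|\le C(|U|/n)^{c_1}\|f\|,\qquad\sum_ef_e^2\,b_t(e_1)\le C(t+1)^2\alpha^t\|f\|^2 .$$

*Proof.* Let $k$ be the largest integer with $|U|\le n\exp(-Kk)$. By enlarging $C$, we may assume $k\ge\ell_0$. Put $e\in U$ in $U_\ell$ if $\ell$ is the least index $\ge k$ with $e\notin\Gamma_\ell$. For $\ell>k$ we have $U_\ell\subset\Gamma_{\ell-1}$, so Lemma 1 applies to every $U_\ell$:
$$\|1_{U_\ell}f\|\le(\sqrt\alpha+\delta/2)^{-\ell}\|1_{U_\ell}B^\ell f\|\le C\exp(-c\ell)\|f\|.$$
Summing over $\ell\ge k$ proves the first bound.

For the second, we may assume $t\ge\ell_0$. If $\ell$ is the least index $\ge t$ with $e\notin\Gamma_\ell$, then $b_t(e_1)\le\ell^2\alpha^t$. For $\ell>t$ these edges lie in $\Gamma_{\ell-1}$, which carries at most $C\exp(-c\ell)$ of $\|f\|^2$ by the first bound. Now sum over $\ell\ge t$. ∎

If $B_ux=zx$ with $|u_e|\le1$, then $B|x|\ge|z||x|$. Lemma 2 thus applies to every eigenvector with $|z|\ge\sqrt\alpha+\delta/2$, however the weights were chosen.

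From now on, let $a=\lfloor\kappa_0\log_\alpha n\rfloor$. We take the constant $\kappa_0<\min(1/20,c_1/4)$ so small that $4n^{1-\delta}\le n\exp(-3Ka)$. Then
$$\|1_UB^t\|\lesssim\alpha^{t/2}\qquad\text{for }t\le3a,\ |U|\le4n^{1-\delta}. \tag{7}$$
For $t\le(\log n)^{2/3}$ this holds because $\|B\|^t\lesssim1$. For larger $t$, the set $\Gamma_t$ is empty and Lemma 1 applies.

Take $U$ to be a single edge. A row of $B^t$ has $\lesssim\alpha^t$ nonzero entries, and $(B^t)_{ef}=(B^t)_{\bar f\bar e}$. Hence, for $t\le3a$,
$$\text{each row and column of }B^t\text{ has norm}\lesssim\alpha^{t/2}\text{ and sum}\lesssim\alpha^t. \tag{8}$$
In particular $\|B^t\|\lesssim\alpha^t$.

### B. The mean operator

Assume $\lambda\ge\sqrt\alpha+\delta$. Let $\psi\ge0$ be a unit Perron vector of $B_\theta$. Then $\varphi_e=\theta_e\psi_{\bar e}$ defines a left Perron vector, with $\theta_0\le\|\varphi\|\le1$. The next proof combines Doeblin's minorization with the equality case of the triangle inequality, as in Wielandt's proof of the Perron–Frobenius theorem.

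**Lemma 3.** *We have $\langle\varphi,\psi\rangle\gtrsim1$, and $\|B_\theta^t\|\lesssim\lambda^t$ for all $t$. Let $x$ be a complex unit vector with $\|B_\theta x-zx\|\le\eta$ and $|z|\ge\lambda-\eta$, where $\eta$ is a fixed negative power of $n$. Then $z\approx\lambda$, and $x\approx\beta\psi$ for a scalar $\beta$.*

*Proof.* Take $s$ as in (6), with $\kappa<\kappa_0$. From $\lambda^s\varphi\le(B^T)^s\varphi$ we get $\lambda^s\|\varphi\|\le\vartheta\langle W,\varphi\rangle+\|R\|$. Hence $\langle W,\varphi\rangle\gtrsim n^{-\kappa}$. As $\kappa$ is arbitrary, $\langle W,\varphi\rangle\gtrsim1$.

Entrywise, $\theta_0^sB^s\le B_\theta^s\le B^s$. For $f\ge0$, this and (6) give
$$(\lambda/\theta_0)^s\langle\varphi,f\rangle\ge\vartheta\langle\varphi,W\rangle\langle\check W,f\rangle-\|R\|\|f\|,\qquad\|B_\theta^sf\|\le\vartheta\langle\check W,f\rangle+\|R\|\|f\|.$$
Since $\lambda^{-s}\|R\|$ is negligible, the two inequalities yield
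$$\lambda^{-s}\|B_\theta^sf\|\le n^{C\kappa}\langle\varphi,f\rangle+\tfrac12\|f\|. \tag{9}$$
The map $B_\theta/\lambda$ preserves $\langle\varphi,f\rangle$, so (9) can be iterated. Using (8) for the remaining steps, fewer than $s$, we find $\|B_\theta^t\|\le n^{C\kappa}\lambda^t$. This proves the norm bound.

Let $x$ be as in the statement. The norm bound and telescoping give $\|z^{-s}B_\theta^sx-x\|\lesssim\eta$. Applying (9) to $|x|$, for every small $\kappa$, then gives $\langle\varphi,|x|\rangle\gtrsim1$. The case $x=\psi$ is the first claim.

Now fix $\kappa$ so small that $(\lambda/\theta_0)^s\eta\le1$. Since $B_\theta^s-\theta_0^sB^s$ is nonnegative,
$$\theta_0^s\big(B^s|x|-|B^sx|\big)\le B_\theta^s|x|-|B_\theta^sx|.$$
The inner product of the right side with $\varphi$ is $\lesssim\lambda^s\eta$. Using (6) on the left and $\langle\varphi,W\rangle\gtrsim1$, we get
$$\vartheta\big(\langle\check W,|x|\rangle-|\langle\check W,x\rangle|\big)\lesssim\alpha^{s/2}.$$

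Multiply $x$ by a phase so that $\langle\check W,x\rangle\ge0$, and put $f=|x|-\mathrm{Re}\,x\ge0$. The last display and (6) give $\|B^sf\|\lesssim\alpha^{s/2}$. Hence $\langle\varphi,f\rangle\le\lambda^{-s}\langle\varphi,B^sf\rangle$ is negligible, and
$$|\langle\varphi,x\rangle|\ge\langle\varphi,|x|\rangle-\langle\varphi,f\rangle\gtrsim1. \tag{10}$$

Pairing $B_\theta x-zx$ with $\varphi$ now gives $|z-\lambda|\lesssim\eta$. Choose $\beta$ so that $x'=x-\beta\psi$ is orthogonal to $\varphi$. Then $\|(B_\theta-\lambda)x'\|\lesssim\eta$. If $\|x'\|\ge\sqrt\eta$, the vector $x'/\|x'\|$ would satisfy the hypotheses with $\eta^{1/3}$ in place of $\eta$, contradicting (10). ∎

### C. The noise

Let $F$ be the set of edges lying on a cycle of length at most $8a$. Its expected size is $O(\alpha^{8a})$, so $|F|\le\sqrt n$ w.h.p. The graph $G'=G\setminus F$ has girth greater than $8a$. We now fix $G$ with all the properties above. All further probabilities in the proof are conditional on $G$.

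Let $\mathcal C$ be the class of families $u=(u_e)_{e\in E}$ of independent weights in $[-1,1]$ that vanish on $F$ and satisfy $|\mathbf Eu_e|\le\theta_e$. For $u\in\mathcal C$, write $\bar u=\mathbf Eu$ and
$$T_{p,r,k}=B_u^p\,B_{\bar u}^r\,B_{u-\bar u}\,B_u^k .$$
Telescoping the middle factor of a power gives
$$B_u^{p+r+k}=B_u^pB_{\bar u}^rB_u^k+\sum_{l=0}^{r-1}T_{p,\,l,\,r+k-l-1}. \tag{11}$$

**Lemma 4.** *Assume $\lambda\ge\sqrt\alpha+\delta$ and let $u\in\mathcal C$. W.h.p., for all $t\le3a$ and $p+r+k<3a$,*
$$\|B_u^t\|\lesssim\lambda^t,\qquad\|T_{p,r,k}\|\lesssim\lambda^{p+r}\alpha^{k/2}+\alpha^{(p+r)/2}\lambda^k .$$

*Proof.* Write $\|X\|_{(q)}=(\mathbf E\|X\|^q)^{1/q}$. For fixed $N\times N$ matrices $A_e$ and independent uniform signs, the matrix Khintchine inequality (see [17]) states that
$$\Big\|\sum_e\pm A_e\Big\|_{(q)}\le C\sqrt{q+\log N}\,\max\Big(\Big\|\sum_eA_eA_e^T\Big\|,\Big\|\sum_eA_e^TA_e\Big\|\Big)^{1/2}.$$
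Let $\nu_e=\nu_{\bar e}$ be centered, bounded by $2$ and independent over $E$. Split $\vec E$ into two orientations of $E$, symmetrize, and apply the inequality to rank-one matrices. For fixed matrices $L,M$ and fixed $q$, this gives
$$\|L\,\mathrm{diag}(\nu)M\|_{(q)}\lesssim\|L\|\max_e\|M_{e\,\cdot}\|+\|M\|\max_e\|L_{\cdot\,e}\|. \tag{12}$$

Call $\Lambda\ge\lambda$ *admissible* if, for each fixed $q\ge2$, we have $\|B_u^t\|_{(q)}\lesssim\Lambda^t$ uniformly over $u\in\mathcal C$ and $t\le3a$. By (8), $\alpha+1$ is admissible.

Suppose $\Lambda$ is admissible. We decouple the centered factor of $T_{p,r,k}$ by random selection, in the manner of [18]. Let $\chi_e$, $e\in E$, be independent Bernoulli variables of mean $\pi=1/(3a)$. Put $u'=(1-\chi)u$, which belongs to $\mathcal C$.

In a nonzero term of an entry of $T_{p,r,k}$, the weighted edges form a non-backtracking walk of length at most $3a$ in $G'$. They are therefore distinct, and
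$$T_{p,r,k}=\frac1{\pi(1-\pi)^{p+k}}\,\mathbf E_\chi\Big[\big(B_{u'}^pB_{\bar u}^rB\big)\,\mathrm{diag}\big(\chi(u-\bar u)\big)\,B_{u'}^k\Big].$$
The prefactor is $O(\log n)$. Given $\chi$ and $u'$, the two outer matrices are fixed, and the variables $\chi_e(u_e-\bar u_e)$ are independent and centered. Apply Jensen's inequality and then (12). The rows and columns are bounded by (8), and $\|B_{\bar u}^r\|\le\|B_\theta^r\|\lesssim\lambda^r$. We obtain
$$\|T_{p,r,k}\|_{(q)}\lesssim\Lambda^{p+r}\alpha^{k/2}+\alpha^{(p+r)/2}\Lambda^k. \tag{13}$$

Now use (11) with $p+r+k=t$ and each part within $1$ of $t/3$. By Cauchy–Schwarz, the first term is $\lesssim\Lambda^{2t/3}\lambda^{t/3}$ in the norm $\|\cdot\|_{(q)}$. In each other term the centered factor lies in the middle third, so (13) bounds it by $n^{o(1)}\Lambda^{2t/3}\alpha^{t/6}$. Since $\sqrt\alpha\le\lambda$, the number $\Lambda^{2/3}\lambda^{1/3}$ is admissible.

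After any fixed number $N$ of iterations, we have $\|B_u^t\|_{(q)}\lesssim n^{C(2/3)^N}\lambda^t$. Hence $\lambda$ is admissible, and (13) holds with $\Lambda=\lambda$. Markov's inequality and a union bound over $O(\log^3n)$ indices finish the proof. ∎

## III. From the mean operator to the hidden assignment

We now prove Theorem 1. Let $w$ equal the signs drawn from (1) on $G'$, before any modification, and let $w=0$ on $F$. Then $w\in\mathcal C$, and $m=\mathbf Ew$ equals $\theta$ outside $F$. The difference $J-w$ is supported on a set $U$ of at most $4n^{1-\delta}$ oriented edges. The events used below concern $w$ alone, so they cover all modifications at once.

Suppose $\lambda\ge\sqrt\alpha+\delta$. Let $x$ be a unit eigenvector of $B_J$ whose eigenvalue satisfies $|z|\ge\lambda-\eta$, with $\eta$ negligible. Lemma 2 gives $1_Ux\approx0$, hence $B_wx\approx zx$. By Lemma 4 and telescoping,
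$$x\approx z^{-t}B_w^tx\qquad(t\le3a). \tag{14}$$

To prove (i), we may assume $\rho(B)\ge\sqrt\alpha+\delta$, since $|\lambda_1|\le\rho(B)$. Increase the $\theta_e$ continuously towards $1$ until $\rho(B_\theta)=\sqrt\alpha+\delta$. The original $w$ belongs to the enlarged class $\mathcal C$. If $|\lambda_1|>\sqrt\alpha+2\delta$, then (14) and Lemma 4 give $|\lambda_1|^a\lesssim(\sqrt\alpha+\delta)^a$, a contradiction.

The rest of this section proves (ii).

### A. A local approximate eigenvector

Define
$$\xi=\lambda^{-a}B_w^a\psi,\qquad y=S_w\xi,\qquad[x,x']=\sum_{e\in\vec E}J_ex_ex'_{\bar e}.$$
By (3), $B_J$ is symmetric for this bilinear form.

Lemma 4 gives $\|\xi\|\lesssim1$, and (7) gives $1_U\xi\approx0$. By Lemma 2 we have $B_m\psi\approx\lambda\psi$. Therefore
$$\mathbf E\xi=\lambda^{-a}B_m^a\psi\approx\psi,\qquad(B_w-\lambda)\xi\approx\lambda^{-a}B_w^aB_{w-m}\psi .$$
An entry of $B_w^aB_{w-m}\psi$ is a sum over paths of equal length in a tree. Its terms are orthogonal, because their last edges are distinct and carry centered weights. By (8), the expected squared norm of this vector is $\lesssim\alpha^a$. Hence w.h.p.
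$$B_J\xi\approx\lambda\xi. \tag{15}$$

We also need concentration. Let the variables $X_i$ be indexed by vertices or by edges, each depending only on the weights within distance $a+1$ of its index. Each is independent of all but $\lesssim\alpha^{2a}$ others, so
$$\mathrm{Var}\sum_iX_i\lesssim\alpha^{2a}\sum_i\mathbf EX_i^2. \tag{16}$$
Lemma 2 gives $\|\psi\|_\infty\le Cn^{-c_1}$. With (8), this implies deterministically that $\sum\xi_e^4+\sum y_i^4\lesssim\alpha^{4a}n^{-2c_1}$. Since $6\kappa_0<2c_1$, both $\|y\|^2$ and $\sum_ew_e\xi_e\xi_{\bar e}$ have negligible variance.

For $e$ in $G'$, the variables $w_e,\xi_e,\xi_{\bar e}$ are independent. So w.h.p.
$$[\xi,\xi]\approx\sum_em_e\,\mathbf E\xi_e\,\mathbf E\xi_{\bar e}\approx\langle\varphi,\psi\rangle\gtrsim1. \tag{17}$$

### B. The leading eigenvalue

As $B_J$ is not normal, (15) alone does not produce an eigenvalue. We obtain one from the Bethe Hessian. By (3) and (15),
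$$y_i\approx\lambda\xi_{j\to i}+J_{ij}\xi_{i\to j},$$
as vectors indexed by oriented edges. Substituting this and $y\approx S_J\xi$ gives
$$H(\lambda)y\approx0,\qquad\|y\|^2\approx\lambda[\xi,\xi]+\|\xi\|^2,\qquad y^TJy\approx(\lambda^2+1)[\xi,\xi]+2\lambda\|\xi\|^2.$$
Hence $y^TH'(\lambda)y=2\lambda\|y\|^2-y^TJy\approx(\lambda^2-1)[\xi,\xi]\gtrsim1$. For $\eta=n^{-c}$ with $c$ small enough,
$$y^TH(\lambda-\eta)y=y^TH(\lambda)y-\eta\,y^TH'(\lambda)y+\eta^2\|y\|^2<0 .$$
Since $H(t)$ is positive definite for large $t$, it is singular at some $t>\lambda-\eta$. This $t$ is an eigenvalue of $B_J$.

Now let $x$ be any unit eigenvector of $B_J$ with eigenvalue $|z|\ge\lambda-\eta$, and put $x'=z^{-a}B_m^ax$. In (11) with $p=r=k=a$, each error term has norm $\lesssim\lambda^{2a}\alpha^{a/2}$. With (14), this gives
$$x\approx z^{-3a}B_w^aB_m^aB_w^ax\approx z^{-a}B_w^ax'. \tag{18}$$
In particular $1\lesssim\|x'\|\lesssim1$. By (14) and Lemma 4,
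$$(B_m-z)x'\approx-z^{-a}B_m^aB_{w-m}x\approx-z^{-2a}T_{0,a,a}\,x\approx0 .$$
By (7), the restriction of $x'$ to $F$ is negligible. Thus $B_\theta x'\approx zx'$.

Lemma 3 now shows that $z\approx\lambda$ and that $x'$ is within negligible distance of a multiple of $\psi$. By (18), $x\approx\beta\xi$ for some $\beta$ with $1\lesssim|\beta|\lesssim1$.

By (17), any two such eigenvectors have a nonzero pairing $[\cdot,\cdot]$. Eigenvectors with distinct eigenvalues have zero pairing. So exactly one eigenvalue has modulus at least $\lambda-\eta$. It equals its complex conjugate, hence is real.

Its eigenspace contains no unit vector orthogonal to $\xi$, so it is a line. There is no Jordan block, since $x=(B_J-z)x''$ would force $[x,x]=0$. This proves the claims about $\lambda_1$. After multiplying the eigenvector by a real scalar, we have $v\approx y$.

### C. The overlap

Rescale by putting $Y=\sqrt n\,y$ and $\Psi=\sqrt n\,\psi$, and normalize $v$ so that $\|v-Y\|\le n^{1/2-c}$. Then
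$$Y_i=\lambda^{-a}\sum_{e^0,\dots,e^a}w_{e^0}\cdots w_{e^a}\Psi_{e^a},$$
where the sum runs over the paths from $i$ in $G'$. These paths form a tree.

We use the random-cluster description of the noise, as in [19]. Each edge $e$ of $G'$ is independently *open* with probability $\theta_e$. Open edges have $w_e=1$, and closed edges receive independent uniform signs. Let $O_i(\ell)$ be the event that the first $\ell$ levels of edges of the tree at $i$ are open. Conditioning on $O_i(\ell)$ does not decrease the mean of $Y_i$.

*Variances.* Let $V_i(\ell)$ be the variance of $Y_i$ given $O_i(\ell)$. Telescoping along paths gives
$$Y_i-\mathbf EY_i=\sum_{t=0}^a\lambda^{-t}\sum_{e^0,\dots,e^t}w_{e^0}\cdots w_{e^{t-1}}(w-m)_{e^t}\big((B_m/\lambda)^{a-t}\Psi\big)_{e^t}.$$
The terms are orthogonal, and their last factors lie in $[0,\Psi_{e^t}]$. Given $O_i(\ell)$, the same expansion holds around the conditional mean, with only the terms $t\ge\ell$. An oriented edge $f$ ends at most $b_t(f_1)$ paths of $t+1$ edges in $G'$. Lemma 2 therefore gives
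$$\sum_iV_i(\ell)\le Cn\sum_{t\ge\ell}(t+1)^2(\alpha/\lambda^2)^t\le Cn\exp(-c\ell). \tag{19}$$

*Means.* The vector $\mathbf EY$ is nonnegative and within $n^{1/2-c}$ of $S_\theta\Psi$ in norm. For any neighbor $j$ of $i$,
$$\theta_0\Psi_{i\to j}\le(S_\theta\Psi)_i=\lambda\Psi_{j\to i}+\theta_{ij}\Psi_{i\to j}.$$
In particular $\|\mathbf EY\|^2\le Cn$.

For small $c$, the edges with $\Psi_e<c$ carry at most half of $\|\Psi\|^2=n$. By Lemma 2, the number of remaining edges is then of order $n$. Since $\sum d_i^2\le Cn$, so is the number of their starting vertices. Hence there is a constant $c_2>0$ such that
$$\mathbf EY_i\ge c_2\quad\text{for at least }3c_2n\text{ vertices }i. \tag{20}$$

With (19) at $\ell=0$, we obtain $\sum_i\mathbf EY_i\ge cn$ and $cn\le\mathbf E\|Y\|^2\le Cn$. By (16), both $\sum_iY_i$ and $\|Y\|^2$ are w.h.p. within $n^{1-c}$ of their means. This proves $|\langle v,\sigma\rangle|\ge c\sqrt n\|v\|$.

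*Rounding.* Let $h(t)=\max(-1,\min(1,t))$. The mean of $\hat\sigma_i$ over $g$ is $h(v_i/\tau)$. Put $\tau_0=(\mathbf E\|Y\|^2/n)^{1/2}/\log n$, so that $\tau/\tau_0\approx1$. The Lipschitz property of $h$, the independence of the $g_i$, and (16) give, w.h.p.,
$$\frac1n\sum_i\hat\sigma_i=\frac1n\sum_i\mathbf E\,h(Y_i/\tau_0)+o(1). \tag{21}$$

Condition on the set of open edges, and write $Y_i=A+Z$, where $A\ge0$ is the contribution of the fully open paths. Reversing the signs on the first closed edges of all other paths changes $Z$ to $-Z$ and preserves the law. As $h$ is odd and nondecreasing,
$$\mathbf E[h(Y_i/\tau_0)\mid\text{open edges}]\ge0\qquad\text{for every }i. \tag{22}$$

By (19), we can choose a constant $\ell$ such that at most $c_2n$ vertices have $V_i(\ell)>c_2^2/16$. By the bound on $|\Gamma_k|$ for a large constant $k\ge\ell$, we can choose a constant $M$ such that at most $c_2n$ vertices have $b_\ell(i)>M$.

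At least $c_2n$ of the vertices in (20) avoid both exceptions. For each of them, $O_i(\ell)$ has probability at least $\theta_0^M$. Given this event, Chebyshev's inequality shows that $Y_i\ge c_2/2>\tau_0$ with probability at least $3/4$. The conditional mean of $h(Y_i/\tau_0)$ is then at least $1/2$.

By (22), all other contributions to (21) are nonnegative. The overlap is therefore at least $c_2\theta_0^M/2-o(1)$. This completes the proof of Theorem 1. ∎

## IV. From noise rates to corrections

Lowering the rates amounts to choosing a set of edges without seeing the errors, and correcting any error in that set. The next result shows that the choice must be blind. It adapts the degree-two construction of Moitra, Perry and Wein [10] to a model in which edges cannot be deleted.

**Proposition 1.** *For every $\alpha>1$ there are $\epsilon$ with $\alpha>\alpha_{\rm detect}$ and an adversary with the following property. It sees independent errors of rate $\epsilon$ and only corrects some of them, and yet the overlap of every estimator tends to zero in probability.*

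*Proof.* Call a vertex *special* if it has degree two and neither of its neighbors does. The two-edge paths centered at special vertices are edge-disjoint. When both signs on such a path are wrong, the adversary, with probability $\theta_0^2$, corrects the edge leading to the neighbor of smaller index. The product of the two noise signs then has mean $\gamma\theta_0^2$, where $\gamma=1-2\epsilon^2$.

The label of a special vertex is uniform and appears in no other measurement. Its two signs thus inform on the other labels only through their product. For those labels, the path is equivalent to two edges with independent noise of mean $\sqrt\gamma\,\theta_0$.

For independent noise, Abbe and Boix-Adserà [20, Theorem 3.6] bound $\mathbf E\big[\mathbf E(\sigma_i\sigma_j\mid G,J)^2\big]$ by the probability that $i$ and $j$ are connected in a bond percolation. Each edge is kept with probability equal to the squared mean of its noise. If $i$ or $j$ is special, we first reveal the noise on its two edges, so that these edges are always kept.

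Consider this percolation on the Poisson Galton–Watson tree. Along a path from the root, the interior degrees are independent with law $2+\mathrm{Poi}(\alpha)$. In each of a sequence of disjoint triples of consecutive interior vertices, the middle one is special with probability $p=\mathrm e^{-\alpha}(1-\mathrm e^{-\alpha})^2$, independently. The expected number of kept paths of length $t$ from the root is therefore at most
$$(\alpha\theta_0^2)^t\big(1-p(1-\gamma^2)\big)^{\lfloor(t-1)/3\rfloor}.$$
As $\alpha\theta_0^2\downarrow1$, the number $\gamma$ stays bounded away from $1$. So for some $\epsilon$ with $\alpha\theta_0^2>1$, this bound tends to zero and all clusters are finite.

By local convergence, the connection probability of two uniformly chosen vertices of $G$ tends to zero, even if the edges at both are kept. The expected squared overlap of any estimator is at most the average over $i,j$ of $\mathbf E|\mathbf E(\sigma_i\sigma_j\mid G,J)|$, which thus tends to zero. ∎

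## V. Conclusion

On sparse Erdős–Rényi graphs with independent errors, non-backtracking spectral detection needs only an upper bound on the error rates. It reaches the threshold (2) even when the rates are chosen with full knowledge of the graph and the labels. Small sets cannot support an eigenvector with eigenvalue beyond $\sqrt\alpha+\delta$, and this prevents the adversary from concentrating the signal as it can on a tree.

The constant in Theorem 1 is uniform over the rates, but we do not claim that it matches the overlap in the homogeneous model. We also do not locate the other eigenvalues of $B_J$. It remains open whether the rounding perturbation can be removed, and whether the lowest eigenvector of $H(\sqrt\alpha)$, used in the second algorithm of [1], is equally robust.
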